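# THE ROLLOUT COMPLEXITY OF KL-ROBUST RLHF

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Distributionally robust (DR) RLHF guards against prompt shift by upweighting prompts whose expected reward is low. That expectation is estimated from a few scored responses, or rollouts. We determine the cost of allowing at most $m$ rollouts per prompt, for black-box rewards in $[0,1]$ and a KL ball of fixed radius $\delta$. Over finite policy classes, the minimax regret with unlimited prompts is $(c^*+o(1))\delta/m$, where $c^*\approx0.2913$ is explicit. The Monte Carlo estimator proposed for CoRAL can lose order $\sqrt{\delta/m}$, whereas a simple product estimator loses at most $\delta/(m-1)$. If the optimal dual variable is bounded below by a small known constant, then $O(n^{-1/2})$ regret from $n$ prompts takes $(\frac12+o(1))\log n/\log\log n$ rollouts per prompt in the worst case. In particular, no algorithm with this budget has the rate $O(n^{-1/2}+(nm)^{-1/2})$ stated for CoRAL.

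## 1 INTRODUCTION

*Robust RLHF for LLM Alignment* (Anonymous, 2027) proposes two DR alignment algorithms, CoRAL and JoRAL. Given a reward model, each evaluates a policy in two steps.

1st *Step: Scoring.* Compute the policy's expected score on every training prompt.

2nd *Step: Reweighting.* Take a soft minimum of these scores, at a temperature chosen by a dual search.

The $O(n^{-1/2})$ regret bounds of that paper assume that the first step is exact. For large response spaces, its Remark 3 substitutes an average of $m$ rollouts, and its Section 3.3 states that the regret becomes $O(n^{-1/2}+(nm)^{-1/2})$. One rollout per prompt would then suffice.

This holds for an ordinary average, where rollout noise cancels across prompts. A soft minimum, however, treats an unlucky prompt as a hard one. Three questions follow. First, how large is the resulting error? Second, how much of it can another algorithm remove? Third, how many rollouts restore the $n^{-1/2}$ rate?

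**Our contributions.** We answer these questions for rewards in $[0,1]$ that can only be queried, at most $m$ times per prompt. The table gives the worst-case regret that remains as $n\to\infty$, for finite policy classes, fixed $\delta$ and large $m$.

| | No condition on the dual | Dual variable at least a small constant |
|---|---|---|
| Monte Carlo average | $\Omega(\sqrt{\delta/m})$ | $\Omega(\delta/m)$ |
| Product estimator | $\le\delta/(m-1)$ | $\le\delta/(m-1)$ |
| Best possible | $(c^*+o(1))\,\delta/m$ | $e^{-m\log m+O(m)}$ |

The lower bounds in the last row allow arbitrary adaptive queries. Up to a constant factor, they also hold in a two-dimensional instance of the log-linear model of Anonymous (2027), for KL coefficients $\beta\le1/20$. Appendix C shows that a superlinear $f$-divergence ball has error $O(1/m)$ exactly when $f$ grows at least as fast as $x\log x$.

### 1.1 Related works

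Xu et al. (2025) and Mandal et al. (2025) bound the number of samples needed for DR alignment. Our question is how many responses must be scored for the *same* prompt. Two other streams of work are closer to it.

**Nested expectations.** Bias from a finite inner sample is well known (Hu et al., 2020). Duchi et al. (2023) study robustness to covariate shift and estimate conditional risks by averaging replicated labels. Wang et al. (2022) find the cost of estimating quantiles and trimmed means of arm means under Gaussian noise and regularity conditions. We obtain the optimal error for a KL ball under a fixed inner budget, including its leading constant.

**Moment matching.** The closest result is that of Tian et al. (2017). With $m$ flips per coin, they recover a population of coin biases to Wasserstein-1 distance $\Theta(1/m)$, against $\Theta(m^{-1/2})$ for averaging. For the KL-robust value, that guarantee alone gives nothing better than order $1/\log m$, because moving mass $\epsilon$ can change the value by $\delta/\log(1/\epsilon)$. We use their observation that $m$ flips reveal exactly $m$ moments.

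Our hard pair uses Chebyshev extrapolation, in the spirit of Wu & Yang (2019). The product estimator resembles the Rényi dual of Duchi & Namkoong (2021), and we analyze it by Pratt's (1964) comparison of risk aversion.

## 2 ROBUST ALIGNMENT WITH LIMITED ROLLOUTS

Let $P_S$ be the prompt distribution, $\mathcal A$ a finite response set, $r(s,a)\in[0,1]$ the reward, and $\pi_0$ the reference policy. Write
$$X_\pi(s)=\mathbb E_{A\sim\pi(\cdot|s)}[r(s,A)],\qquad K_\pi(s)=D_{\rm KL}(\pi(\cdot|s)\|\pi_0(\cdot|s)).$$
For $\delta>0$ and $\beta\ge0$, the CoRAL value is
$$\mathcal V(\pi)=\inf_{D_{\rm KL}(Q_S\|P_S)\le\delta}\mathbb E_{Q_S}[X_\pi(S)]-\beta\,\mathbb E_{P_S}[K_\pi(S)],$$
and $\mathrm{Regret}(\pi)=\sup_{\pi'\in\Pi}\mathcal V(\pi')-\mathcal V(\pi)$.

Let $\mu_\pi$ be the law of $X_\pi(S)$. By KL duality (Hu & Hong, 2013), the first term of $\mathcal V(\pi)$ is $\rho(\mu_\pi)$, where
$$\rho(\mu)=\inf_{D_{\rm KL}(\lambda\|\mu)\le\delta}\int x\,d\lambda=\sup_{\alpha>0}\{F_\mu(\alpha)-\alpha\delta\},\qquad F_\mu(\alpha)=-\alpha\log\int e^{-x/\alpha}d\mu. \tag{1}$$

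**Assumption 1.** *Every $\pi\in\Pi$ satisfies $\pi/\pi_0\le C$. Either $\Pi$ is finite, or it consists of policies $\pi_\theta(a|s)\propto e^{\theta^\top\psi(s,a)}$ with $\|\psi\|\le U$ and $\theta$ in a compact convex subset of $\{\theta\in\mathbb R^d:\|\theta\|\le B\}$.*

**Assumption 2** (Dual lower bound). *For every $\pi\in\Pi$, the supremum in (1) for $\mu_\pi$ is attained at some $\alpha\ge\underline\alpha>0$.*

Anonymous (2027) uses Assumption 2 throughout. We impose it only where stated.

**Definition 1.** *An $(n,m)$-learner knows $\pi_0$ and all policies in $\Pi$. It receives $n$ i.i.d. prompts $s_i$. For each $i$ it may query $r(s_i,a)$ at up to $m$ responses, adaptively and in any order. It outputs $\hat\pi\in\Pi$.*

**Example 1** (Block instances). Responses are pairs $(j,l)$, with block index $j$ in a subset of $\{-1,0,1\}$ and $l\in[L]$. The reference policy is uniform, and $\pi_\theta(j,l\mid s)\propto e^{\theta j}$ for $|\theta|\le1$. Assumption 1 holds with $C=3$.

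These instances also satisfy Assumption 1 and Example 1 of Anonymous (2027). Take $\psi=\frac12(r+j,\,r-j)$, reward parameter $(1,1)$, policy parameter $(\theta,-\theta)$, $U=1$ and $B=\sqrt2$. One query is then one evaluation of $\psi$.

### 2.1 The regret floor

Let $\mathfrak R_k(n,m)$ be the minimax expected regret of $(n,m)$-learners over instances with $|\Pi|\le k$ and $C\le k$. It is nonincreasing in $n$. The *regret floor* is
$$\mathfrak R(m)=\sup_k\lim_{n\to\infty}\mathfrak R_k(n,m).$$
Write $\mu\sim_m\nu$ when two laws on $[0,1]$ have the same first $m$ moments.

**Lemma 1.** *For all $m\ge1$ and $\beta\ge0$, we have $\mathfrak R(m)=\sup_{\mu\sim_m\nu}\{\rho(\mu)-\rho(\nu)\}$.*

The two inequalities are proved in Appendices D.1 and E.1.

## 3 ROLLOUT-EFFICIENT ALIGNMENT ALGORITHMS

### 3.1 The Monte Carlo average

Let $\bar\mu_\pi$ be the law of the average reward of $m$ independent rollouts of $\pi$ on a random prompt. For $\beta=0$, the Monte Carlo version of CoRAL estimates $\rho(\bar\mu_\pi)$.

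**Proposition 1.** *Let $\beta=0$ and $m\ge4\delta$. There are block instances in which the unique maximizer of $\rho(\bar\mu_\pi)$ is the worst policy in $\Pi$, with regret at least*

*(i) $\frac1{100}\sqrt{\delta/m}$;*

*(ii) $\frac1{100}\delta/m$, while Assumption 2 holds with $\underline\alpha$ depending only on $\delta$.*

*The same holds for the subclass $\{\pi_{-1},\pi_1\}$.*

### 3.2 Two polynomial estimators

Polynomials of degree $m$ in $X_\pi(s)$ have unbiased estimators from $m$ rollouts. We therefore replace the exponential in (1) by a power. For $m\ge2$, define
$$G_\mu(\alpha)=\eta-\Big(\int(\eta-x)^m\,d\mu\Big)^{1/m},\qquad\eta=1+(m-1)\alpha.$$

**Lemma 2.** *For every law $\mu$ on $[0,1]$ and every $\alpha>0$,*
$$F_\mu(\alpha)\le G_\mu(\alpha)\le F_\mu\big(\alpha+\tfrac1{m-1}\big).$$

The replacement thus shifts the temperature by at most $1/(m-1)$, which costs at most $\delta/(m-1)$ in (1).

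Both algorithms draw $a_{i1},\dots,a_{im}$ independently from $\pi_0(\cdot|s_i)$ and reuse them for all policies. Set
$$Z^\pi_{ij}=\frac{\pi(a_{ij}|s_i)}{\pi_0(a_{ij}|s_i)}\,r(s_i,a_{ij}),\qquad \hat M_k(\pi)=\frac1n\sum_{i=1}^n\binom mk^{-1}\sum_{J\subseteq[m],\,|J|=k}\ \prod_{j\in J}Z^\pi_{ij}.$$
Then $\hat M_k(\pi)$ is unbiased for $M_k(\pi)=\int x^k\,d\mu_\pi$. Let $K^n(\pi)=\frac1n\sum_iK_\pi(s_i)$. Given $\alpha_0>0$, both algorithms output an exact maximizer of
$$\max_{\alpha\in[\alpha_0,\,\alpha_0+1/\delta]}\{\hat F(\pi,\alpha)-\alpha\delta\}-\beta K^n(\pi).$$
They differ only in $\hat F$.

> **Algorithm 1 (Product).** Clip $\hat h=\frac1n\sum_i\prod_{j=1}^m(1-Z^\pi_{ij}/\eta)$ to $[(1-1/\eta)^m,1]$. Set $\hat F=\eta(1-\hat h^{1/m})$.

> **Algorithm 2 (Series).** Clip $\hat h=\sum_{k=0}^m(-1/\alpha)^k\hat M_k(\pi)/k!$ to $[e^{-1/\alpha},1]$. Set $\hat F=-\alpha\log\hat h$.

### 3.3 Theoretical results

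Define
$$g(v)=\log\frac{1+\sqrt v}{1-\sqrt v},\qquad c^*=\max_{0<v<1}\frac v{g(v)}\approx0.2913,$$
and let $v^*\approx0.634$ be the maximizer. Proofs are in Appendices D and E.

**Theorem 1** (Regret floor). *For all $\delta>0$, $\beta\ge0$ and $m\ge2$,*
$$\min\Big\{v^*,\frac{c^*\delta}m\Big\}\le\mathfrak R(m)\le\frac\delta{m-1}.$$
*For fixed $\delta$, $m\,\mathfrak R(m)\to c^*\delta$ as $m\to\infty$. Moreover, if $\beta\le1/20$, then for all $n,m\ge1$ every $(n,m)$-learner has expected regret at least $\frac1{15}\min\{v^*,c^*\delta/m\}$ on some block instance.*

For the finite-sample bounds, put
$$\varepsilon_n(\alpha)=\Gamma\big(4Ce^{(2C+1)/\alpha}+2\beta\big)/\sqrt n.$$
The constant $\Gamma$, from Lemma 6, depends only on $(C,|\Pi|)$ or on $(C,d,B,U)$. In particular, $\varepsilon_n$ does not depend on $m$.

**Theorem 2** (Product estimator). *Under Assumption 1, for $m\ge2$, Algorithm 1 satisfies*
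$$\mathbb E\,\mathrm{Regret}\le\frac\delta{m-1}+\delta\alpha_0+\varepsilon_n(\alpha_0).$$
*With $\alpha_0=4(2C+1)/\log n$, this is $\delta/(m-1)+O(1/\log n)$.*

**Theorem 3** (Rollouts needed for the parametric rate).

*(a) Under Assumptions 1 and 2, Algorithm 2 with $\alpha_0=\underline\alpha$ satisfies*
$$\mathbb E\,\mathrm{Regret}\le\frac{2e^{1/\underline\alpha}\,\underline\alpha^{-m}}{(m+1)!}+\varepsilon_n(\underline\alpha).$$

*(b) For each $\delta>0$ there are $\underline\alpha,c>0$ with the following property. For all $n,m\ge1$ and $\beta\le1/20$, every $(n,m)$-learner has expected regret at least $(c/(m+1))^{m+1}$ on some block instance satisfying Assumption 2.*

Both rollout terms have the form $e^{-m\log m+O(m)}$. Fix $\epsilon>0$ and consider the instances in (b). Regret $O(n^{-1/2})$ is attainable when $m\ge(\frac12+\epsilon)\log n/\log\log n$. It is unattainable when $m\le(\frac12-\epsilon)\log n/\log\log n$.

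**Remark 1** (JoRAL). *JoRAL maximizes the same dual expression with $X_\pi$ replaced by $Y_\pi(s)=\mathbb E[\sigma(r(s,A)-r(s,A'))]$, where $A\sim\pi$ and $A'\sim\pi_0$. Our upper bounds apply to that objective with $m$ independent response pairs per prompt. With $2m$ queries per prompt, its floor lies between $(\sigma(1)-\frac12)\,\mathfrak R(2m)$ and $\mathfrak R(m)$; see Appendix D.1.*

## A NOTATIONS

We write $[L]=\{1,\dots,L\}$, $\Delta_x$ for the point mass at $x$, $\sigma$ for the sigmoid, and $W_p$ for the Wasserstein distance. For $v\in[0,1)$, the shifted Chebyshev polynomial is $T^v_k(x)=T_k\big(\frac{1+v-2x}{1-v}\big)$. It satisfies $|T_k^v|\le1$ on $[v,1]$ and $T^v_k(0)=\cosh(kg(v))$.

We use four elementary properties of (1).

- **(P1)** $F_\mu$ is continuous and nondecreasing, with values in $[0,1]$. Since $\rho\ge0$, only $\alpha\le1/\delta$ matter.
- **(P2)** The map $x\mapsto b+cx$ with $c>0$ sends $\rho$ to $b+c\rho$ and multiplies a maximizing $\alpha$ by $c$.
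- **(P3)** If $F_\mu(\alpha_1)<\rho(\mu)$, the supremum is attained in $[\alpha_1,1/\delta]$.
- **(P4)** $F_\mu(0+)$ is the least point $x_0$ of the support. If $\mu$ has no atoms, then $\int e^{-(x-x_0)/\alpha}d\mu\to0$ as $\alpha\to0$. Hence $\rho(\mu)>x_0$, and (P3) applies for some $\alpha_1>0$.

## B CONCLUSION

More prompts cannot replace rollouts in DR alignment, but polynomial estimators need far fewer rollouts than averaging does. Our lower bounds concern the Monte Carlo extension in Anonymous (2027). They do not apply to its theorems for exact expectations.

The budget $m$ caps the total number of queries per prompt across all epochs. Schemes that occasionally use very large groups fall outside the model, as do structural assumptions that predict the rewards of unqueried responses. Our upper bounds assume exact optimization. The constant $c^*$ is attained by the learner in Appendix E.1, and we have not shown that Algorithm 1 attains it.

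## C EXTENSION TO GENERAL $f$-DIVERGENCES

Let $f:[0,\infty)\to[0,\infty)$ be convex, with $f(1)=0$ and $f(x)/x\to\infty$. Define $\rho_f$ and $\mathfrak R_f$ using the ball $D_f(Q\|P)=\mathbb E_P[f(dQ/dP)]\le\delta$. Lemma 1 holds with the same proof, since that proof uses only the continuity in Lemma 5.

**Theorem 4.** *Let $D=\sup\{D_{\rm KL}(Q\|P):D_f(Q\|P)\le\delta\}$, the supremum being over all pairs $P,Q$. Then*
$$\frac15\min\Big\{1,\frac\delta{f(0)+e^{-m}f(e^m)}\Big\}\le\mathfrak R_f(m)\le\frac{28(D+1)}m.$$
*Consequently, $\mathfrak R_f(m)=O(1/m)$ if and only if $\liminf_{x\to\infty}f(x)/(x\log x)>0$.*

The upper bound rests on an exponential version of the $W_1$ bound of Tian et al. (2017). For each fixed $p$, a bound $W_p=O(1/m)$ also follows from Rio (2009) and Jackson's theorem. Here we need linear growth in $p$.

**Lemma 3.** *If $\mu\sim_m\nu$, their monotone coupling $(X,X')$ satisfies $\mathbb E\,e^{m|X-X'|/28}\le e$.*

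*Proof.* Let $x(\vartheta)=(1+\cos\vartheta)/2$, and lift $\mu,\nu$ to symmetric laws on the circle. Their Fourier coefficients agree up to order $m$.

Fix an even $p\ge2$, and set $q=p/2+1$ and $k=\lfloor m/q\rfloor+1$. Let $\zeta\in[-\pi,\pi]$ have the Jackson density, proportional to $(\sin(k\zeta/2)/\sin(\zeta/2))^{2q}$. This is a trigonometric polynomial of degree $q(k-1)\le m$. Adding an independent copy of $\zeta$ therefore gives both lifts the same law.

The normalizing integral is at least $(2\pi/k)(2k/\pi)^{2q}$, by restricting to $|\zeta|\le\pi/k$. Also $\int\sin^{2q}(k\zeta/2)/\sin^2(\zeta/2)\,d\zeta\le2\pi k$. Hence
$$\mathbb E|\sin(\zeta/2)|^p\le(\pi/2)^2\big(\pi/(2k)\big)^p.$$
Since $|x(\vartheta+\zeta)-x(\vartheta)|\le|\sin(\zeta/2)|$, the triangle inequality gives $W_p(\mu,\nu)\le\pi^2/(2k)\le5p/m$.

The monotone coupling attains every $W_p$. Using $e^y\le2\cosh y$ and $p!\ge(p/e)^p$,
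$$\mathbb E\,e^{m|X-X'|/28}\le2\sum_{p=0,2,4,\dots}(5e/28)^p\le\tfrac83<e.\qquad\square$$

*Proof of Theorem 4.* Use the coupling of Lemma 3 in Lemma 5. Each density $w$ there has $\mathbb E[w\log w]\le D$. The Donsker–Varadhan inequality then gives $\mathbb E[w\,m|X-X'|/28]\le D+1$, which is the upper bound.

For the lower bound, use the laws $\mu,\nu,\lambda$ of Appendix D.3 with $v=\tanh^2(1/2)>1/5$. Then $g(v)=1$ and $1\le Z\le e^m$. As $f(x)/x$ is nondecreasing on $[1,\infty)$,
$$D_f(\lambda\|\nu)\le q\big(f(0)+f(Z)/Z\big)\le q\big(f(0)+e^{-m}f(e^m)\big).$$
Take the largest $q\le1$ for which the right side is at most $\delta$. Then $\rho_f(\mu)-\rho_f(\nu)\ge qv$.

If the liminf is positive, then $x\log x\le A(f(x)+1)$ for some $A$, so $D<\infty$. Otherwise $f(x_i)/x_i=o(\log x_i)$ along some $x_i\to\infty$. For $m_i=\lfloor\log x_i\rfloor$, the lower bound gives $m_i\mathfrak R_f(m_i)\to\infty$. □

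## D DEFERRED PROOFS OF THE LOWER BOUNDS

### D.1 Proof of Lemma 1: lower bound

Let $P_S$ be uniform on $[L]$. A *$\mu$-table* is a random binary $L\times L$ array with independent rows, one per prompt. Each row draws a bias from $\mu$ and then $L$ independent coins with that bias. Two facts hold.

**(T1)** *If $\mu\sim_m\nu$, an $(n,m)$-learner cannot distinguish a $\mu$-table from a $\nu$-table when its prompts are distinct.* A given pattern with $i$ ones at $j\le m$ positions of a row has probability $\int x^i(1-x)^{j-i}d\mu$, which is the same under $\nu$. The probability of a transcript is a product of such terms and of the learner's own choice probabilities, so it also agrees. The prompts are distinct with probability at least $1-n^2/L$.

**(T2)** *As $L\to\infty$, the empirical law of the row averages tends to $\mu$ in $W_1$, in probability.* This is the law of large numbers. By Lemma 5, its value of $\rho$ tends to $\rho(\mu)$.

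Fix $\mu\sim_m\nu$ with $\gamma=\rho(\mu)-\rho(\nu)>0$. Let $\mathcal A=[k]\times[L]$, let $\pi_0$ be uniform, and let $\pi_j$ be uniform on block $j$. Then $C=k$, and all $k$ policies pay the same KL penalty.

Draw $J$ uniformly from $[k]$. Fill the rewards of block $J$ from a $\mu$-table and the other blocks from independent $\nu$-tables. By (T1), the learner outputs $\pi_J$ with probability at most $1/k+n^2/L$. By (T2), every other output has regret $\gamma-o(1)$ with probability tending to one. Hence $\mathfrak R_k(n,m)\ge(1-1/k)\gamma$ for every $n$. Let $k\to\infty$. □

For Remark 1, add $k$ blocks carrying the complementary rewards $1-r$, and let $\pi_0$ be uniform on all $2k$ blocks. Each query still reveals one table entry. A reference response now has a fair binary reward on every prompt, so $Y_\pi=\frac12+(\sigma(1)-\frac12)(X_\pi-\frac12)$. Apply (P2) and the argument above with $2m$ matched moments.

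### D.2 Reduction to block instances

**Lemma 4.** *Let $\mu\sim_m\nu$, $\gamma=\rho(\mu)-\rho(\nu)>0$ and $\beta\le1/20$. Every $(n,m)$-learner has expected regret at least $\gamma/15$ on some block instance. If $F(\alpha_1)<\rho$ for both laws, the instance can be chosen to satisfy Assumption 2 with $\underline\alpha=\alpha_1/25$.*

*Proof.* Use three blocks, so that block $j$ has probability $p_j(\theta)=e^{\theta j}/(1+2\cosh\theta)$. Assign rewards as follows:

- Block $0$ has reward $0$.
- Block $-1$ has the constant reward $b=\frac12+\frac14(\rho(\mu)+\rho(\nu))$.
- Block $1$ has rewards $(1+\text{entry})/2$, from a $\mu$-table or a $\nu$-table with equal probability.

By (T2) and (P2), $\mathcal V(\pi_\theta)$ converges in probability, uniformly in $\theta$, to
$$V_\pm(\theta)=V_0(\theta)\pm\tfrac\gamma4p_1(\theta),\qquad V_0(\theta)=b(1-p_0(\theta))-\beta K_{\pi_\theta}.$$
The function $V_0$ is even. On $[0,1]$,
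$$-p_0'(\theta)=\frac{2\sinh\theta}{(1+2\cosh\theta)^2}\ge\frac\theta9,\qquad\frac{d}{d\theta}K_{\pi_\theta}=\theta\,\mathrm{Var}_\theta(j)\le\theta.$$
Since $b\ge\frac12$ and $\beta\le\frac1{20}$, $V_0$ is maximized at $\pm1$. For any $\theta$, the two limiting regrets therefore sum to at least
$$V_+(1)+V_-(-1)-2V_0(\theta)\ge\tfrac\gamma4\big(p_1(1)-p_1(-1)\big)>\gamma/7.$$
By (T1), the average regret is at least $\gamma/14-o(1)$ as $L\to\infty$. This proves the first claim.

For the second claim, (T2) shows that $F(\alpha_1)<\rho$ also holds for the law of the row averages, with probability tending to one. Regret is bounded, so we may discard the other tables. Finally, $X_{\pi_\theta}$ is an affine function of the row average with slope $p_1(\theta)/2\ge1/25$. Apply (P3) and (P2). □

### D.3 Proof of Theorem 1: lower bounds

Fix $v\in(0,1)$. Let $v=x_0<\dots<x_m=1$ be the points with $T^v_m(x_j)=(-1)^j$. Lagrange interpolation gives
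$$P(0)=\sum_{j=0}^m\ell_jP(x_j)\quad\text{whenever }\deg P\le m,\qquad\ell_j=\prod_{i\ne j}\frac{x_i}{x_i-x_j}.$$
The sign of $\ell_j$ is $(-1)^j$. Taking $P=1$ and $P=T_m^v$ gives $\sum_j\ell_j=1$ and $\sum_j|\ell_j|=\cosh(mg(v))$. Thus $Z=\sum_{j\text{ even}}\ell_j$ lies in $[1,e^{mg(v)}]$. For $q\in(0,1]$, define
$$\mu=(1-q)\Delta_v+\frac qZ\sum_{j\text{ even}}\ell_j\Delta_{x_j},\qquad\nu=(1-q)\Delta_v+\frac qZ\Big(\Delta_0+\sum_{j\text{ odd}}|\ell_j|\Delta_{x_j}\Big).$$
By the interpolation identity, these are probability laws with $\mu\sim_m\nu$.

Since $\mu$ is supported on $[v,1]$, we have $\rho(\mu)\ge v$. The law $\lambda=(1-q)\Delta_v+q\Delta_0$ has mean $(1-q)v$, and
$$D_{\rm KL}(\lambda\|\nu)=q\log Z\le qmg(v).$$
Choose $v=v^*$ and $q=\min\{1,\delta/(mg(v))\}$. Then $\rho(\mu)-\rho(\nu)\ge qv=\min\{v^*,c^*\delta/m\}$. Lemmas 1 and 4 give the two lower bounds. □

### D.4 Proof of Theorem 3(b)

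Let $\upsilon$ be uniform on $[0,\frac12]$, and let $y_j=\frac12+\frac j{2(m+1)}$ for $0\le j\le m+1$. Define
$$\mu=\tfrac12\upsilon+2^{-m-1}\sum_{j\text{ odd}}\binom{m+1}j\Delta_{y_j},$$
and define $\nu$ in the same way with even $j$. A finite difference of order $m+1$ annihilates polynomials of degree $m$, so $\mu\sim_m\nu$.

For both laws, $F_\upsilon(\alpha)\le F(\alpha)\le F_\upsilon(\alpha)+\alpha\log2$. By (P4), $\rho(\upsilon)>0=F_\upsilon(0+)$. Hence some $\alpha_1>0$, depending only on $\delta$, satisfies $F(\alpha_1)<\rho(\upsilon)\le\rho$ for both laws.

Let $\alpha\in[\alpha_1,1/\delta]$ be a maximizer for $\nu$, and put $t=1/\alpha$. The logarithm has slope at least one on $(0,1]$, so
$$\rho(\mu)-\rho(\nu)\ge\alpha\int e^{-tx}\,d(\nu-\mu)=\alpha e^{-t/2}\Big(\frac{1-e^{-t/(2m+2)}}2\Big)^{m+1}.$$
By concavity, $1-e^{-t/(2m+2)}\ge(1-e^{-\delta/2})/(m+1)$. Also $\alpha e^{-t/2}\ge\alpha_1e^{-1/(2\alpha_1)}$. Lemma 4 finishes the proof. □

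### D.5 Proof of Proposition 1

The function $\varphi(t)=t^{-1}\log\cosh(t/4)$ is increasing, and it lies in $[t/33,t/32]$ for $t\le\frac12$.

- For (i), let $\xi(S)\equiv\frac12$ and $t_0=\sqrt{\delta/m}$.
- For (ii), let $\xi(S)$ be uniform on $[\frac14,\frac34]$ and $t_0=\delta/m$.

Put $\epsilon=\varphi(t_0)/2$. Use blocks $\pm1$ with two responses each. Block $1$ has rewards $\xi(s)\pm\frac14$, and block $-1$ has reward $\xi(s)-\epsilon$.

If a policy gives block $1$ probability $p$, then $X_\pi=\xi-(1-p)\epsilon$. So $\theta=-1$ is the worst choice, with regret $\epsilon\tanh1\ge t_0/100$. In case (ii), Assumption 2 follows from (P4) and (P2).

Writing $t=1/(m\alpha)$, independence of the rollouts gives
$$F_{\bar\mu_\pi}(\alpha)=F_{\mathrm{law}(\xi)}(\alpha)-t^{-1}\log\big(pe^{t\varphi(t)}+(1-p)e^{t\epsilon}\big).$$
For $t\ge t_0$ this is strictly decreasing in $p$. It remains to show that every $\bar\mu_\pi$ has a dual maximizer $\alpha>0$ with $t\ge t_0$.

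In case (ii), this follows from (P4) and (P1). In case (i), $\rho(\bar\mu_\pi)$ equals the robust value of a single reward at radius $\delta/m$. That reward lies in $[\frac14,\frac34]$, so Pinsker's inequality gives
$$\rho(\bar\mu_\pi)\ge\tfrac12-\epsilon-t_0/\sqrt8\ge\tfrac12-0.4\,t_0>\tfrac14=F_{\bar\mu_\pi}(0+).$$
A maximizer exists by (P3). Since $F_{\bar\mu_\pi}\le\frac12$, it satisfies $\alpha\delta\le0.4\,t_0$, and hence $t\ge t_0$. □

## E DEFERRED PROOFS OF THE UPPER BOUNDS

### E.1 Proof of Lemma 1: upper bound

Fix $m$ and the bounds on $|\Pi|$ and $C$. Let $\hat\rho(\pi)$ be the infimum of $\rho(\nu)$ over laws whose first $m$ moments are within $n^{-1/4}$ of $\hat M_1(\pi),\dots,\hat M_m(\pi)$. Set it to zero if there is no such law. Output a maximizer of $\hat\rho-\beta K^n$.

By Lemma 6 and Markov's inequality, every $\mu_\pi$ is feasible with probability $1-o(1)$, uniformly over instances. On that event,
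$$\rho(\mu_\pi)-\omega_n\le\hat\rho(\pi)\le\rho(\mu_\pi),$$
where $\omega_n$ is the supremum of $\rho(\mu)-\rho(\nu)$ over pairs whose first $m$ moments differ by at most $2n^{-1/4}$. The expected regret is therefore at most $\omega_n+o(1)$.

The laws on $[0,1]$ form a compact space under $W_1$, on which $\rho$ and the moments are continuous. Hence $\omega_n\to\sup_{\mu\sim_m\nu}\{\rho(\mu)-\rho(\nu)\}$. □

### E.2 Proof of Lemma 2

For $\tau>0$, let $u(z)=(\eta+\tau\log z)^m$, evaluated at $z=e^{-x/\tau}$ with $x\in[0,1]$. Then
$$u''(z)=m\tau z^{-2}(\eta-x)^{m-2}\big[(m-1)\tau-\eta+x\big].$$
For $\tau=\alpha$ the bracket is $x-1\le0$. For $\tau=\alpha+\frac1{m-1}$ it is $x\ge0$. With $x\sim\mu$, we have $\mathbb E\,u(z)=(\eta-G_\mu(\alpha))^m$ and $u(\mathbb Ez)=(\eta-F_\mu(\tau))^m$. Jensen's inequality gives both bounds. □

### E.3 Proof of Theorem 1: upper bounds

Let $\mu\sim_m\nu$. Then $G_\mu=G_\nu$, so Lemma 2 gives $F_\mu(\alpha)\le F_\nu(\alpha+\frac1{m-1})$. By (1) and Lemma 1, $\mathfrak R(m)\le\delta/(m-1)$.

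For the sharp constant, we reduce this temperature shift to $(c^*+o(1))/m$. Fix $\alpha\le1/\delta$ and put $y=F_\mu(\alpha)$. We may assume $y<1$, since otherwise $\mu=\nu=\Delta_1$. Write $E(t)=|\int e^{-tx}\,d(\nu-\mu)|$.

*Step 1: a Chebyshev expansion.* Every monomial is a nonnegative combination of Chebyshev polynomials. For $v\in[0,1)$ and $t>0$, we therefore have
$$e^{-tx}=\sum_{k\ge0}b_kT^v_k(x)\quad\text{for all real }x,\qquad b_k\ge0.$$
At $x=0$ this reads $\sum_kb_k\cosh(kg(v))=1$. Only terms with $k>m$ contribute to $E(t)$.

Let $g_v(x)=\operatorname{arccosh}\frac{1+v-2x}{1-v}$ on $[0,v]$, and let $g_v=0$ on $[v,1]$. Then $|T_k^v|\le\cosh(kg_v)$ and $g_v\le g(v)$. The ratio $\cosh(kg_v(x))/\cosh(kg(v))$ is nonincreasing in $k$. With $H=\cosh(mg_v)$, it follows that
$$\Big|\sum_{k>m}b_kT_k^v(x)\Big|\le\frac{H(x)}{\cosh(mg(v))}\qquad(0\le x\le1).$$
Since $T^v_m\le H\le T^v_m+2$, moment matching gives $\int H\,d\nu\le\int H\,d\mu+2$. Therefore
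$$E(t)\le4e^{-mg(v)}\Big(1+\int H\,d\mu\Big). \tag{2}$$

*Step 2: choosing the interval.* The function
$$\Lambda(v)=\max_{0\le x\le v}\{mg_v(x)-(y-x)/\alpha\}$$
is continuous on $[0,y]$, with $\Lambda(0)\le0\le\Lambda(y)$. Choose $v$ with $\Lambda(v)=0$. Then $H(x)\le1+e^{(y-x)/\alpha}$ on $[0,1]$, so $\int H\,d\mu\le2$ by the definition of $y$.

At the maximizing $x$ we have $mg(v)\ge mg_v(x)=(y-x)/\alpha\ge(y-v)/\alpha$. Combined with $v\le c^*g(v)$, this gives $y\le(m\alpha+c^*)g(v)$. By (2),
$$E(t)\le12\exp\Big(-\frac y{\alpha+c^*/m}\Big)\qquad\text{for all }t>0. \tag{3}$$

*Step 3: a bound for moderate $t$.* Take $v=0$ in the expansion, and evaluate it where $1-2x=\cosh\frac12$. This gives $\sum_kb_k\cosh(k/2)\le e^{0.064t}$. Hence
$$E(t)\le2\sum_{k>m}b_k\le4e^{-0.24m}\qquad\text{for }t\le4m. \tag{4}$$

*Step 4: shifting the temperature.* For $\alpha'\ge\alpha$, (P1) gives $\int e^{-x/\alpha'}d\mu\le e^{-y/\alpha'}$. Therefore
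$$F_\nu(\alpha')\ge y-\alpha'e^{y/\alpha'}E(1/\alpha').$$

If $\alpha\ge8/m$ or $y\le1/32$, take $\alpha'=\max\{\alpha,\frac1{4m}\}$. Then $y/\alpha'\le m/8$, and (4) gives $e^{y/\alpha'}E(1/\alpha')\le4e^{-m/10}$.

Otherwise take $\alpha'=(1+m^{-1/2})(\alpha+c^*/m)\le18/m$. Then (3) gives
$$e^{y/\alpha'}E(1/\alpha')\le12e^{-y/(\alpha'\sqrt m)}\le12e^{-\sqrt m/576}.$$

In both cases $\alpha'-\alpha\le(c^*+9m^{-1/2})/m$, because $c^*>\frac14$. Use $\rho(\nu)\ge F_\nu(\alpha')-\alpha'\delta$ and take the supremum over $\alpha\le1/\delta$ to obtain
$$\rho(\mu)-\rho(\nu)\le\frac{(c^*+9m^{-1/2})\,\delta}m+12\Big(10+\frac1\delta\Big)e^{-\sqrt m/576}.$$
With Lemma 1 and Appendix D.3, this proves $m\,\mathfrak R(m)\to c^*\delta$. □

### E.4 Proofs of Theorems 2 and 3(a)

Define
$$\mathcal E=e^{1/\alpha_0}\sum_{k=1}^m\frac{\alpha_0^{1-k}}{k!}\sup_\pi|\hat M_k(\pi)-M_k(\pi)|.$$
By Lemma 6,
$$\mathbb E\Big[2\mathcal E+2\beta\sup_\pi|K^n(\pi)-\mathbb EK_\pi|\Big]\le\varepsilon_n(\alpha_0). \tag{5}$$
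In both algorithms the target of $\hat h$ lies in the clipping interval, so clipping cannot increase the error.

*Algorithm 1.* Before clipping, $\hat h=\sum_k\binom mk(-1/\eta)^k\hat M_k$. On the clipping interval, $h\mapsto\eta h^{1/m}$ has derivative at most
$$\frac\eta m\Big(1+\frac1{(m-1)\alpha}\Big)^{m-1}\le\frac\eta m\,e^{1/\alpha}.$$
Also $\frac1m\binom mk\eta^{1-k}\le\alpha^{1-k}/k!$. Hence $|\hat F(\pi,\alpha)-G_{\mu_\pi}(\alpha)|\le\mathcal E$ for all $\pi$ and $\alpha\ge\alpha_0$. By Lemma 2 and (P1),
$$\rho(\mu)-\delta\alpha_0\le\max_{\alpha\in[\alpha_0,\,\alpha_0+1/\delta]}\{G_\mu(\alpha)-\alpha\delta\}\le\rho(\mu)+\frac\delta{m-1}.$$
Apply the left inequality to an optimal policy and the right one to $\hat\pi$. Together with (5), this proves Theorem 2.

*Algorithm 2.* The degree-$m$ Taylor remainder of $e^{-x/\alpha}$ on $[0,1]$ is at most $\alpha^{-m-1}/(m+1)!$. On the clipping interval, $h\mapsto\alpha\log h$ has derivative at most $\alpha e^{1/\alpha}$. For $\alpha\ge\alpha_0=\underline\alpha$, we thus have
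$$|\hat F(\pi,\alpha)-F_{\mu_\pi}(\alpha)|\le\mathcal E+\frac{e^{1/\underline\alpha}\,\underline\alpha^{-m}}{(m+1)!}.$$
By Assumption 2, the search interval contains a true maximizer for every policy. The regret is at most twice the uniform error of the estimated objective, and (5) gives Theorem 3(a). □

## F PROOF OF HELPER LEMMAS

**Lemma 5.** *Let $f$ be as in Appendix C; the KL case is $f(x)=x\log x-x+1$. For any coupling $(X,X')$ of $\mu$ and $\nu$,*
$$\rho_f(\mu)-\rho_f(\nu)\le\sup\big\{\mathbb E[w|X-X'|]:\ w\ge0,\ \mathbb Ew=1,\ \mathbb Ef(w)\le\delta\big\}.$$
*In particular, $\rho_f$ is continuous in $W_1$.*

*Proof.* Take $\lambda$ with $D_f(\lambda\|\nu)\le\delta$, and set $w=\frac{d\lambda}{d\nu}(X')$. By data processing, the law of $X$ reweighted by $w$ lies in the ball around $\mu$. Thus
$$\rho_f(\mu)\le\mathbb E[wX]\le\int x\,d\lambda+\mathbb E[w|X-X'|].$$
Taking the infimum over $\lambda$ proves the inequality. For any $T>1$, the last term is at most $T\,\mathbb E|X-X'|+\delta\sup_{x>T}x/f(x)$. This supremum tends to zero as $T\to\infty$, which gives continuity. □

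**Lemma 6.** *Under Assumption 1, there is $\Gamma$, depending only on $(C,|\Pi|)$ or on $(C,d,B,U)$, such that for $1\le k\le m$,*
$$\mathbb E\sup_\pi|\hat M_k-M_k|\le\frac{\Gamma(2C)^k}{\sqrt n},\qquad\mathbb E\sup_\pi|K^n(\pi)-\mathbb EK_\pi|\le\frac\Gamma{\sqrt n}.$$

*Proof.* The two estimators average i.i.d. terms with values in $[0,C^k]$ and $[0,\log C]$, respectively. For finite $\Pi$, Hoeffding's maximal inequality bounds each expectation by the range times $\sqrt{\log(2|\Pi|)/(2n)}$.

In the log-linear case, $\|\nabla_\theta\log\pi_\theta\|\le2U$. The terms are therefore Lipschitz in $\theta$, with constants $2UkC^k$ and $2U(1+\log C)$. For a family with range $R$ that is $\Lambda$-Lipschitz on a subset of a radius-$B$ ball in $\mathbb R^d$, Dudley's entropy integral bounds the expected uniform deviation by an absolute constant times $(R+\Lambda B\sqrt d)/\sqrt n$ (Wainwright, 2019, Chapter 5). Since $k\le2^k$, the claim follows. □
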